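# Siegel cones whose duals are Siegel cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We describe all Siegel cones whose dual is again a Siegel cone, assuming no homogeneity of the base or of the bilinear form. If the two pivots are not orthogonal, then the cone has a symmetric direct factor. In particular, an irreducible self dual Siegel cone is symmetric. If they are orthogonal, then the cone comes from a sum-of-squares composition formula. We then study cones which, together with their duals, are built from $\{0\}$ by Siegel extensions. Homogeneous cones are exactly those for which the two constructions can be made along conjugate flags of faces. In general the two flags differ by a permutation, and this permutation forces homogeneity if and only if it avoids the patterns 1324, 1423, 3124 and 4123. As an application, the Siegel cone of the Jordan product over a Lorentz cone of dimension at least three is not homogeneous.

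**Keywords** Siegel cone · Schur complement · homogeneous cones · symmetric cones · pattern avoidance

## 1 Introduction

### 1.1 Historical background

Pólik and Terlaky [9] replaced the Schur complements in Ramana's exact dual [10] by Siegel cones, that is, by constraints of the form $tx-B(u,u)\in H$. Following the classical theory [3, 5, 11, 13], they require both the cone $H$ and the form $B$ to be homogeneous. They also point to the lack of a Schur complement as the obstacle to treating more general cones.

The constraint itself needs no homogeneity. For example, the cone of positive semidefinite matrices with a chordal sparsity pattern is built by Siegel extensions along a perfect elimination ordering, although it is homogeneous only if the graph has no induced path on four vertices [6, 12]. What homogeneity adds is that the dual cone has the same form, so that one can eliminate on both sides of a primal-dual pair. This suggests a converse question, which seems not to have been asked: *when is the dual of a Siegel cone a Siegel cone, and how much symmetry does this force?*

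We answer it for a single extension of an arbitrary proper cone (Theorems 3.1 and 3.2). For cones built entirely by Siegel extensions on both sides, we determine which relative orders of elimination force homogeneity and which force symmetry (Theorems 4.1 and 4.2).

The closest earlier results assume homogeneity. Vinberg [13] and Rothaus [11] construct all homogeneous cones recursively. The Koecher–Vinberg theorem [2, 8] identifies homogeneous self dual cones with the cones of squares of Euclidean Jordan algebras. Barnum, Ududec and van de Wetering [1] replace self duality in that theorem by transitivity on normalized extreme points. For irreducible cones, Corollary 3.1 reduces the homogeneity assumption in both theorems to the existence of one Siegel extension. Walsh [14] gave a different characterization of symmetric cones, by gauge-reversing maps. The automorphisms in §2.1 and the use of the characteristic function in §3.1 are classical. For homogeneous cones, the facial structure in §2.2–2.3 is known from [4].

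### 1.2 Notations

Spaces are real and finite dimensional. Cones are proper (closed, convex, pointed and solid), and $\{0\}$ in the zero space is allowed. The dual of $K\subseteq V$ is $K^*\subseteq V^*$. A face $G$ is regarded as a proper cone in its span, and its conjugate face is $G^c=K^*\cap G^\perp$. We write $\mathcal F(\xi)$ for the face generated by $\xi$, and $F\vee G$ for the smallest face containing $F$ and $G$. A vector is *extreme* if it generates an extreme ray.

A cone is *homogeneous* if $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}(K)$. It is *symmetric* if it is also self dual for some inner product, and *irreducible* if it is not a product of two nonzero cones. For a symmetric bilinear map we write $B(u)=B(u,u)$. An operator has *positive spectrum* if all its complex eigenvalues are positive reals. Finally, $[r]=\{1,\dots,r\}$.

### 1.3 The structure of the paper

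In §2 we collect the properties of Siegel cones that do not depend on homogeneity. Section 3 treats a single extension, and §4 treats repeated extensions. In §5 we give a semidefinite example showing that the conditions of §4 are necessary, and we examine the second order case. Open questions are listed in §6.

## 2 Siegel cones without homogeneity

### 2.1 Definition, basic properties

**Definition 2.1 (Siegel cone)** Let $H\subseteq X$ be a cone. A symmetric bilinear map $B:U\times U\to X$ is *$H$-positive* if $B(u)\in H\setminus\{0\}$ for all $u\ne0$. The case $U=\{0\}$ is allowed. The Siegel cone with *base* $H$ is
$$\mathrm{SC}(H,B)=\operatorname{cl}\{(x,u,t)\in X\times U\times\mathbb R: t>0,\ x-B(u)/t\in H\}.$$

The closure only adds $H\times\{0\}\times\{0\}$, which we identify with $H$. Thus
$$\mathrm{SC}(H,B)=H+\{(B(u),tu,t^2):u\in U,\ t\in\mathbb R\}. \tag{2.1}$$
For any cone $N$ we have
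$$\mathrm{SC}(H,B)\times N=\mathrm{SC}(H\times N,(B,0)). \tag{2.2}$$

**Definition 2.2 (Pivot, copivot)** A functional $\pi$ is a *pivot* of $K$ if, in suitable linear coordinates, $K=\mathrm{SC}(H,B)$ and $\pi$ is the coordinate $t$. A vector $a\in K$ is a *copivot* of $K$ if it is a pivot of $K^*$.

Our question is which cones have both a pivot and a copivot.

Let $K=\mathrm{SC}(H,B)$, with pivot $\pi$, and put $e=(0,0,1)\in K$. We pair $(s,v,\tau)$ with $(x,u,t)$ by $\langle s,x\rangle+2\langle v,u\rangle+\tau t$. By (2.1),
$$K^*=\{(s,v,\tau): s\in H^*,\ \langle s,B(u)\rangle+2t\langle v,u\rangle+\tau t^2\ge0\ \ \forall u,t\}. \tag{2.3}$$
In particular $H^c=\mathbb R_+\pi$, so pivots and copivots are extreme. The *translations* and *dilations*
$$T_b(x,u,t)=(x+2B(u,b)+tB(b),\,u+tb,\,t),\qquad D_\lambda(x,u,t)=(x,\lambda u,\lambda^2t),$$
where $b\in U$ and $\lambda>0$, preserve the Schur complement $x-B(u)/t$. Hence they are automorphisms of $K$, and they fix $H$ pointwise.

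**Lemma 2.1 (Automorphisms of a Siegel cone)**

1. *The extreme rays of $K$ outside $H$ are the rays $\mathbb R_+T_be$, $b\in U$.*
2. *Every $g\in\operatorname{Aut}(K)$ with $gH=H$ has the form*
$$g(x,u,t)=T_b(hx,\lambda ku,\lambda^2t),$$
*where $\lambda>0$, $h\in\operatorname{Aut}(H)$, $k\in \mathrm{GL}(U)$ and $hB(u)=B(ku)$ for all $u$. Every such map is an automorphism. It has positive spectrum if and only if $h$ and $k$ do.*

*Proof* If $t>0$, then $(x,u,t)=(x-B(u)/t,0,0)+tT_{u/t}e$. So only the listed rays can be extreme outside $H$. At least one of them is extreme, hence all of them are.

If $gH=H$, then $g$ preserves $X$ and multiplies $\pi$ by a positive number. After composing with a translation we have $ge=\lambda^2e$, so $g(x,u,t)=(hx+\ell u,\lambda ku,\lambda^2t)$ with $\ell$ linear. The image of $(B(u),u,1)$ is extreme, which gives $hB(u)+\ell u=B(ku)$. Therefore $\ell=0$. The converse is immediate, and the statement on the spectrum holds because $g$ is block triangular. □

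### 2.2 Faces

**Lemma 2.2 (Faces of a Siegel cone and of its dual)**

1. *The faces of $K$ containing $e$ are the sets $G=\{(x,u,t)\in K:x\in F\}$, where $F$ is a face of $H$. Here $G\cap H=F$ and $G=\mathrm{SC}(F,B|_{U_F})$, where $U_F=\{u:B(u)\in F\}$.*
2. *A face of $K^*$ containing $\pi$ has the form $L=\{(s,v,\tau)\in K^*:s\in M\}$, where $M$ is a face of $H^*$. Moreover $L=\mathrm{SC}(M^*,\bar B)^*$, where $\bar B$ is induced by $B$ on a quotient of $U$.*
3. *A face of $K^*$ not containing $\pi$ is, after a translation, a face of $H^*\times\{0\}\times\{0\}$.*

*Proof* 1. Each set of this form is a face. Conversely, let $G\ni e$ be a face and put $F=G\cap H$. For $(x,u,t)\in K$, all terms in
$$(x,u,t)+(x,-u,t)=(2x,0,0)+2te,\qquad (x,u,t)+te=(x/2,0,0)+(x/2,u,2t)$$
lie in $K$. Hence $(x,u,t)\in G$ if and only if $x\in F$. The set $U_F$ is a subspace by the parallelogram identity. If $t>0$, then $x\in F$ holds if and only if both $B(u)$ and $x-B(u)/t$ lie in $F$.

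2. By (2.3), the same two identities can be used in $K^*$, and they give the form of $L$. Let $U_0$ be the common kernel of the positive semidefinite forms $\langle s,B(\cdot)\rangle$, $s\in M$. Then $B$ induces an $M^*$-positive map $\bar B$ on $U/U_0$, with values in $X/M^\perp$. On $L$ we have $v\in U_0^\perp$, so (2.3) gives the claim.

3. Take $\eta$ in the relative interior of the face, and consider the quadratic form in $(u,t)$ that (2.3) associates with it. If $t$ vanished on the kernel of this form, then $\eta-\varepsilon\pi\in K^*$ for some $\varepsilon>0$, and the face would contain $\pi$. So $\eta$, and with it the whole face, vanishes at some $T_be$. Finally, $K^*\cap e^\perp=H^*\times\{0\}\times\{0\}$. □

Part 1, together with part 2 applied to the dual cone, yields the following.

**Corollary 2.1** *Let $G$ be a face of any cone $K$. A pivot of $K$ that does not vanish on $G$ restricts to a pivot of $G$. A copivot of $K$ that lies in $G$ is a copivot of $G$.*

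### 2.3 Recursive construction

**Definition 2.3 (Siegel tower)** A chain of faces $\{0\}=E_0\subset\dots\subset E_r=K$ is a *primal flag* if each $E_j$, $j\ge1$, is a Siegel cone with base $E_{j-1}$. A cone with a primal flag is a *Siegel tower*.

Given a primal flag and a face $G$, let $J(G)=\{j\in[r]:G\cap E_j\not\subseteq E_{j-1}\}$. We always omit repetitions from chains.

**Lemma 2.3 (Properties of Siegel towers)** *Let $(E_j)$ be a primal flag of $K$.*

1. *Every face $G$ is exposed, and $(G\cap E_j)$ is a primal flag of $G$.*
2. *If $G\subsetneq G'$ are faces, then $J(G)\subsetneq J(G')$.*
3. *If $c_j\in E_j\setminus E_{j-1}$ is extreme for each $j\in I$, then $J(\mathcal F(\sum_{j\in I}c_j))=I$.*
4. *Let $L$ be a face of $K^*$ and let $R:V\to(\operatorname{span}L)^*$ be the restriction map. Then $(R(E_j))$ is a primal flag of $L^*$.*

*Proof* We use induction on $r$ and write $K=\mathrm{SC}(H,B)$ with $H=E_{r-1}$. Translations preserve the flag, so a face not contained in $H$ may be assumed to contain $e$.

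1. If $s$ exposes the face $F$ of $H$, then $(s,0,1)$ exposes $F$ in $K$, and $(s,0,0)$ exposes $\mathrm{SC}(F,B|_{U_F})$. The statement on flags follows from Lemma 2.2(1).

2. Clearly $J(G)\subseteq J(G')$. If they are equal, then $G\cap H=G'\cap H$ by induction. Either both faces lie in $H$, or we may assume that both contain $e$. In each case $G=G'$.

3. If $r\in I$, we may take $c_r=e$. By Lemma 2.2(1), the generated face meets $H$ in the face generated by the other $c_j$. Induction applies, as it does when $r\notin I$.

4. If $\pi\in L$, then $L^*=\mathrm{SC}(M^*,\bar B)$ and $R$ is the quotient map in each coordinate. By induction $(R(E_j))_{j<r}$ is a primal flag of $M^*$, and $R(K)=L^*$ by (2.1). If $\pi\notin L$, we may assume that $L$ is a face of $H^*$. Then $R(K)=R(H)$, and induction applies. □

By part 2, $r$ is the largest number of steps in a chain of faces. We call it the *rank* of $K$.

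## 3 Duality for a single Siegel extension

A pivot $\pi$ and a copivot $a$ satisfy $\langle\pi,a\rangle\ge0$. We treat the cases of strict inequality and of equality separately.

### 3.1 Nonorthogonal pivots

**Lemma 3.1** *If every extreme vector of $K^*$ is a pivot of $K$, then $K$ is symmetric.*

*Proof* Let $f(\xi)=\log\int_{K^*}\exp(-\langle\eta,\xi\rangle)\,d\eta$ on $\operatorname{int}(K)$. Its Hessian is positive definite, and $f(g\xi)=f(\xi)-\log|\det g|$ for $g\in\operatorname{Aut}(K)$, see [2, §I.3]. In Siegel coordinates with pivot $\pi$, translations and dilations give
$$f(x,u,t)=f(x-B(u)/t,0,1)-\kappa\log t,\qquad \kappa=1+\tfrac12\dim U.$$
Hence $\partial f/\partial t=-\kappa/t+O(\|u\|^2)$, and
$$f''(\xi)e=\kappa t^{-2}\pi\quad\text{at an interior point }\xi=(x,0,t). \tag{3.1}$$
At such a point, the dilations also show that $e$ is tangent to the orbit $\operatorname{Aut}(K)\xi$.

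Fix $\xi\in\operatorname{int}(K)$, and let $c\in K$ be extreme. Take the largest $\mu>0$ with $\xi-\mu c\in K$. Some extreme $\pi\in K^*$ vanishes at this boundary point, and then $\langle\pi,c\rangle>0$. Choose Siegel coordinates with pivot $\pi$ and $c\in\mathbb R_+e$. In them $\xi=(x,0,t)$, so $c$ is tangent to the orbit of $\xi$ and $f''(\xi)c\in K^*$.

Extreme vectors generate $K$. Thus $f''(\xi)K\subseteq K^*$, and the orbit of $\xi$ is open. As $\operatorname{int}(K)$ is connected, $K$ is homogeneous.

Conversely, given an extreme $\pi\in K^*$, we can translate its Siegel coordinates so that $\xi=(x,0,t)$. Then $\pi\in f''(\xi)K$ by (3.1). Hence $f''(\xi)K=K^*$, which says that $K$ is self dual for the inner product $f''(\xi)$. □

**Theorem 3.1 (Nonorthogonal pivots)** *Let $\pi$ be a pivot and $a$ a copivot of $K$ with $\langle\pi,a\rangle>0$. Then $K=S\times N$, where $S$ is symmetric and its extreme rays form the $\operatorname{Aut}(K)$-orbit of $\mathbb R_+a$. Every extreme vector of $S^*$ is a pivot of $S$.*

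*Proof* Let $\mathcal A$ and $\Pi$ be the orbits of the rays of $a$ and $\pi$ under $\operatorname{Aut}(K)$. Let $\mathcal A'$ and $\Pi'$ consist of the remaining extreme rays of $K$ and $K^*$.

By Lemma 2.1(1), every extreme ray on which $\pi$ is positive is a translate of $\mathbb R_+a$. So $\pi$ vanishes on $\mathcal A'$. Since $\mathcal A'$ is invariant, all of $\Pi$ vanishes on $\mathcal A'$. The same argument for $K^*$ shows that $\Pi'$ vanishes on $\mathcal A$.

A vector in $\operatorname{span}\mathcal A\cap\operatorname{span}\mathcal A'$ is therefore annihilated by $K^*$, so it is zero. Thus $K=S\times N$, where $S$ and $N$ are generated by $\mathcal A$ and $\mathcal A'$. The extreme rays of the factor $S^*$ do not vanish on $\mathcal A$, so they belong to $\Pi$. They consist of pivots of $S$ by Corollary 2.1, and Lemma 3.1 applies. □

**Corollary 3.1 (Characterization of symmetric cones)** *For a nonzero irreducible cone $K$ the following are equivalent:*

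1. *$K$ is symmetric;*
2. *$K$ is a self dual Siegel cone;*
3. *$K$ has a pivot and a copivot that are not orthogonal;*
4. *$K$ is a Siegel cone and $\operatorname{Aut}(K)$ is transitive on the extreme rays of $K^*$.*

*Proof* Nonzero homogeneous cones are Siegel cones [3, 11], so 1 implies 2. In a self dual cone a pivot $\pi$ is also a copivot, and $\langle\pi,\pi\rangle>0$. So 2 implies 3. Under 3, the preceding proof gives $N=\{0\}$ and $\Pi'=\emptyset$, which is 4. Lemma 3.1 shows that 4 implies 1. □

### 3.2 Orthogonal pivots

**Definition 3.1 (Composition)** A *composition* consists of a cone $Z\subseteq X$, a $Z$-positive map $B$ on a space $Q$, a $Z^*$-positive map $C$ on a space $P$, and a bilinear map $m:P\times Q\to W$ into a Euclidean space, such that
$$\langle C(p),B(u)\rangle=\|m(p,u)\|^2\qquad\text{for all }p\in P,\ u\in Q. \tag{3.2}$$
Its cone $\mathrm D(Z,B,C,m)$ consists of the points $(z,v,\sigma,u,w,t)\in X\times P^*\times\mathbb R\times Q\times W\times\mathbb R$ for which $(z,u,t)\in\mathrm{SC}(Z,B)$ and
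$$\sigma\alpha^2+2\alpha\langle v,p\rangle+2\alpha\langle w,y\rangle+\langle C(p),z\rangle+2\langle m(p,u),y\rangle+t\|y\|^2\ge0 \tag{3.3}$$
for all $(\alpha,p,y)\in\mathbb R\times P\times W$.

With a composition we associate the cones
$$H=\mathrm{SC}(Z^*,C)^*,\qquad L=\mathrm{SC}(Z,B)^*,$$
and the quadratic maps
$$B'(u,w)=\big(B(u),\langle m(\cdot,u),w\rangle,\|w\|^2\big),\qquad C'(p,y)=\big(C(p),\langle m(p,\cdot),y\rangle,\|y\|^2\big).$$
The coordinates of $H$ are $(z,v,\sigma)$. By (2.3), (3.2) and the Cauchy–Schwarz inequality, $B'$ is $H$-positive and $C'$ is $L$-positive.

**Theorem 3.2 (Orthogonal pivots)** *If $K=\mathrm D(Z,B,C,m)$, then*
$$K=\mathrm{SC}(H,B'),\qquad K^*=\mathrm{SC}(L,C'). \tag{3.4}$$
*The pivot is $t$ and the copivot is the unit vector of the $\sigma$-axis, so they are orthogonal. Conversely, every cone with a pivot $\pi$ and a copivot $a$ satisfying $\langle\pi,a\rangle=0$ has this form, with $\pi$ and $a$ in these positions.*

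*Proof* By (2.3), the definition of $K$ says that $K=\mathrm{SC}(L,C')^*$. In particular $K$ is proper, so it is the closure of its part with $t>0$. For $t>0$, the minimum of the left side of (3.3) over $y$ is, by (3.2),
$$\Big(\sigma-\frac{\|w\|^2}{t}\Big)\alpha^2+2\alpha\Big(\langle v,p\rangle-\frac{\langle m(p,u),w\rangle}{t}\Big)+\Big\langle C(p),z-\frac{B(u)}t\Big\rangle. \tag{3.5}$$
Thus the point lies in $K$ if and only if $(z,v,\sigma)-B'(u,w)/t\in H$. This proves (3.4).

For the converse, write $K^*=\mathrm{SC}(L,\hat C)$, where $L=K^*\cap a^\perp$ and $\hat C$ is defined on a space $\hat P$. The functional $\pi$ is a copivot of $K^*$ and lies in $L$. By Corollary 2.1, $L^*=\mathrm{SC}(Z,B)$ for some $Z$ and $B$, with coordinates $(z,u,t)$ and $\pi=t$. Write $\hat C=(C,n,\theta)$ in the dual coordinates.

The map $C$ takes values in $Z^*$, so $W=\{y\in\hat P:C(y)=0\}$ is a subspace and $C(W,\hat P)=0$. By (2.3) and the positivity of $\hat C$, the map $n$ vanishes on $W$ and $\theta$ is positive definite there. We use $\theta$ as the Euclidean structure of $W$, and we let $P$ be its $\theta$-orthogonal complement. Then $C$ is $Z^*$-positive on $P$. Define $m$ by $\langle m(p,u),y\rangle=2\langle n(p,y),u\rangle$.

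By (2.3), $K$ is now described as in Definition 3.1, except that the term $2\langle n(p),u\rangle+t\theta(p)$ is added to (3.3). Setting $t=0$ forces $u=0$ and $w=0$. So the base $K\cap\pi^\perp$ is $H=\mathrm{SC}(Z^*,C)^*$. For $t>0$, minimizing over $y$ gives (3.5) plus $\Delta(p)/t$, where
$$\Delta(p)=\langle C(p),B(u)\rangle-\|m(p,u)\|^2+2t\langle n(p),u\rangle+t^2\theta(p).$$
The form $\Delta$ is positive semidefinite, because $\Delta(p)/t$ is the minimum over $y$ of the value of $\hat C(p+y)\in L$ at $(B(u)/t,u,t)\in L^*$.

Fix $u$, $t>0$ and $w=0$, and put $z'=z-B(u)/t$. The corresponding slice of $K$ is
$$\Phi=\{(z',v,\sigma):z'\in Z,\ \sigma\alpha^2+2\alpha\langle v,p\rangle+\langle C(p),z'\rangle+\Delta(p)/t\ge0\ \ \forall\alpha,p\}.$$
As $\pi$ is a pivot, this slice is a translate $\varphi+H$ of the base. We have $\varphi\in\Phi$, and $-\varphi\in H$ since $0\in\Phi$. Hence the $z'$- and $\sigma$-components of $\varphi$ vanish, and then $-\varphi\in H$ forces $\varphi=0$. So $\Phi=H$.

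If $\Delta\neq0$, there is a $v\ne0$ with $\langle v,p\rangle^2\le\Delta(p)/t$ for all $p$. Then $(0,v,1)\in\Phi\setminus H$, a contradiction. Thus $\Delta=0$ for all $u$ and all $t>0$. Comparing powers of $t$ gives (3.2) and shows that the added term vanishes. □

*Remark 3.1* By (3.4), passing to the dual cone exchanges $(Z,B)$ with $(Z^*,C)$. There is no restriction on $Z$. For any $z_0\in Z$ and $s_0\in Z^*$ with $\langle s_0,z_0\rangle=1$, we may take $P=Q=W=\mathbb R$, $B(u)=u^2z_0$, $C(p)=p^2s_0$ and $m(p,u)=pu$.

*Remark 3.2* For $Z=\mathbb R_+$, identity (3.2) is a Hurwitz formula $\|m(p,u)\|=\|p\|\|u\|$. In this case we recover the classical construction of homogeneous cones of rank three [7, 13].

## 4 Duality for Siegel towers

Call $K$ a *two-sided tower* if $K$ and $K^*$ are both Siegel towers. All faces of both cones are then exposed. So conjugation is an order-reversing bijection between their face lattices, and the two ranks agree. A chain $F_0\subset\dots\subset F_r$ of faces of $K$ is a *dual flag* if $F_r^c\subset\dots\subset F_0^c$ is a primal flag of $K^*$. In that case $F_1$ is generated by a copivot.

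**Lemma 4.1** *A face $G$ of a two-sided tower is a two-sided tower. Intersecting a primal (dual) flag with $G$ gives a primal (dual) flag of $G$.*

*Proof* For primal flags this is Lemma 2.3(1). If $(F_j)$ is dual, apply Lemma 2.3(4) to the tower $K^*$ and the face $G$ of its dual. It shows that the cones $R(F_j^c)$ form a primal flag of $G^*$. Their conjugates in $G$ are the faces $G\cap F_j$. □

### 4.1 Conjugate flags

Call an automorphism *triangular* for a flag if it preserves every face of the flag and has positive spectrum. The next lemma derives the equivariance of the bilinear form, which is an assumption in the classical construction.

**Lemma 4.2 (Extension of automorphisms)** *Let $E_0\subset\dots\subset E_r=K$, $r\ge1$, be both primal and dual. Every triangular automorphism of $E_{r-1}$ extends to a triangular automorphism of $K$.*

*Proof* We use induction on $r$. The case $r=1$ is trivial. For $r\ge2$, the copivot generating $E_1$ lies in the base $E_{r-1}$. By Theorem 3.2, $K=\mathrm D(Z,B,C,m)$ with $H=E_{r-1}$ and $L=E_1^c$.

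Let $g$ be a triangular automorphism of $H$. It preserves $E_1$, so its adjoint preserves the base of $H^*=\mathrm{SC}(Z^*,C)$. By Lemma 2.1(2),
$$g^*(s,p,\tau)=T_b(h^*s,\lambda kp,\lambda^2\tau),\qquad h^*C(p)=C(kp), \tag{4.1}$$
where $h\in\operatorname{Aut}(Z)$ and $k$ have positive spectrum.

The restriction map for the face $L$ is $R(z,v,\sigma,u,w,t)=(z,u,t)$. By Lemma 4.1, the flag $(E_j^c)_{j\ge1}$ of $L$ is primal and dual. Hence so is its conjugate flag in $L^*=\mathrm{SC}(Z,B)$, which is $(R(E_j))_{j\ge1}$ by Lemma 2.3(4). This flag has $r-1$ steps, and $R(E_{r-1})=Z$. Since $Rg=hR$ on $H$, the automorphism $h$ is triangular. By induction and Lemma 2.1(2), there is an operator $l$ with positive spectrum such that $hB(u)=B(lu)$.

For every integer $i$, identity (3.2) now gives
$$\|m(k^{-i}p,l^iu)\|^2=\langle (h^*)^{-i}C(p),h^iB(u)\rangle=\|m(p,u)\|^2.$$
So $m$ has a bounded two-sided orbit under the operator $\mu\mapsto\mu(k^{-1}\cdot,l\,\cdot)$ on bilinear maps. On the span of this orbit the operator has bounded powers in both directions, so it is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. It also has positive spectrum, so it is the identity there. Consequently
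$$m(kp,u)=m(p,lu). \tag{4.2}$$

The value of $(s,p,\tau)$ at $B'(u,w)$ is $\langle s,B(u)\rangle+2\langle m(p,u),w\rangle+\tau\|w\|^2$. Polarizing (3.2) in $p$ gives $\langle C(p,b),B(u)\rangle=\langle m(p,u),m(b,u)\rangle$. From this identity and (4.2) we obtain
$$\langle T_b(s,p,\tau),B'(u,w)\rangle=\langle(s,p,\tau),B'(u,w+m(b,u))\rangle,$$
$$\langle(h^*s,\lambda kp,\lambda^2\tau),B'(u,w)\rangle=\langle(s,p,\tau),B'(lu,\lambda w)\rangle.$$
Together with (4.1), these show that $gB'(u,w)=B'(\tilde g(u,w))$, where
$$\tilde g(u,w)=(lu,\ \lambda w+\lambda m(b,u)).$$
The operator $\tilde g$ has positive spectrum, so $g\oplus\tilde g\oplus1$ is the required extension. □

**Theorem 4.1 (Characterization of homogeneous cones)** *A cone is homogeneous if and only if it is a two-sided tower with a flag that is both primal and dual.*

*Proof* Given such a flag, we show by induction on the rank that a triangular automorphism maps any interior point $(x,u,t)$ to any other $(x',u',t')$. Choose a triangular automorphism $h$ of the base that maps $x-B(u)/t$ to $x'-B(u')/t'$. Lemmas 4.2 and 2.1 supply an operator $k$ with positive spectrum and $hB=B\circ k$. With $\lambda=\sqrt{t'/t}$, the map
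$$T_{u'/t'}\circ(h\oplus\lambda k\oplus\lambda^2)\circ T_{-u/t}$$
is triangular and sends the first point to the second.

The converse is classical. We use the following facts on T-algebras from [13] and [4, Theorem 2.3, (2.11), Lemma 3.1].

- A homogeneous cone is the set of products $\zeta\zeta^*$, where $\zeta$ is upper triangular with nonnegative diagonal in a T-algebra of some rank $r$.
- Under the trace inner product, its dual is the cone of the same algebra with the indices reversed.
- The face on which the last diagonal entry vanishes is the cone of the subalgebra on the first $r-1$ indices.

Splitting off the last column of $\zeta$ gives (2.1) with $B(u)=uu^*$. So the leading $j\times j$ blocks give a primal flag $(E_j)$ of $K$, and the trailing blocks give a primal flag $(L_j)$ of $K^*$. We have $E_j\subseteq L_{r-j}^c$, and both chains have $r$ steps. By Lemma 2.3(2) they coincide. □

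### 4.2 Flags in arbitrary position

Let $(E_j)$ be a primal flag and $(F_j)$ a dual flag of a two-sided tower. By Lemma 2.3(2), $J(F_i)$ has $i$ elements. Thus
$$\omega(j)=\min\{i:F_i\cap E_j\not\subseteq E_{j-1}\}$$
defines a permutation of $[r]$, the *relative position* of the flags. We say that $\omega$ *forces* a property if every two-sided tower with flags in position $\omega$ has that property. As usual, $\omega$ *avoids* a pattern if no subsequence of $\omega(1),\dots,\omega(r)$ is ordered like that pattern.

Choose an extreme vector $c_j\in(F_{\omega(j)}\cap E_j)\setminus E_{j-1}$ for each $j$, and put $G(I)=\mathcal F(\sum_{j\in I}c_j)$. By Lemma 2.3(2,3), $J(G(I))=I$ and
$$E_j=G([j]),\qquad F_i=G(\omega^{-1}[i]),$$
$$G(I)\cap G(I')=G(I\cap I'),\qquad G(I)\vee G(I')=G(I\cup I').$$
Call a linear order on $[r]$ *primal* (*dual*) if its initial segments $I$ give a primal (dual) flag of faces $G(I)$.

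**Lemma 4.3 (Reordering)** *Let $<_1$ be a primal order and $<_2$ a dual order.*

1. *If $j<_2i$ for all $i<_1j$, then moving $j$ to the front of $<_1$ gives a primal order.*
2. *If $i<_1j$ for all $i>_2j$, then moving $j$ to the end of $<_2$ gives a dual order.*

*Proof* 1. Let $I=\{i:i\le_1j\}$ and $A=G(\{j\})$. The cone $G(I)$ is a Siegel cone with base $G(I\setminus\{j\})$, which does not contain $A$. By assumption $j$ is the first element of $I$ in $<_2$. So Lemma 4.1 shows that $A$ is generated by a copivot of $G(I)$. Theorem 3.1 gives $G(I)=S\times N$ with $A\subseteq S$.

Every face $S'$ of $S$ is a Siegel cone over each of its maximal proper faces $S''$. Indeed, $S''$ is exposed in $S$, so some extreme vector of $S^*$ vanishes on $S''$ but not on $S'$. It restricts to a pivot of $S'$, whose base is $S''$ by maximality.

Let $S_i\times N_i$, $0\le i<|I|$, be the initial faces of the flag of $<_1$. In the new order they are replaced by $\{0\}$ and the faces $(A\vee S_i)\times N_i$. The last of these is $G(I)$, and the later faces are unchanged. By Lemma 2.3(2), each face of the new chain is maximal in the next. The step from $\{0\}$ to $A$ is a Siegel extension.

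For $i\ge1$, the pivot of $S_i\times N_i$ is extreme, so it vanishes on one factor. If it vanishes on $S_i$, then $S_{i-1}=S_i$, and $N_i$ is a Siegel cone over $N_{i-1}$ by Corollary 2.1. Otherwise $N_{i-1}=N_i$, and $A\vee S_i$ is a Siegel cone over its maximal face $A\vee S_{i-1}$. In both cases (2.2) shows that the new step is a Siegel extension.

2. Apply the same argument to $K^*$ and the faces $G([r]\setminus I)^c$. This reverses both orders and exchanges their roles. □

**Theorem 4.2 (Positions that force homogeneity or symmetry)**

1. *A permutation forces homogeneity if and only if it avoids 1324, 1423, 3124 and 4123.*
2. *A permutation forces symmetry if and only if it avoids 123, 132, 213 and 312.*

*Proof* We prove sufficiency here. Necessity is shown in §5.1.

1. Avoiding the four patterns means that the middle entry of every increasing subsequence of length three exceeds all entries before it. Partition $[r]$ into three sets:

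- $I_1$ consists of the $j$ for which $\omega(j)$ is smaller than all earlier entries;
- $I_3$ consists of the $j\notin I_1$ for which $\omega(j)$ is larger than all later entries;
- $I_2$ consists of the rest.

Then $\omega$ decreases on $I_1$ and on $I_3$. Each $j\in I_2$ is the middle of an increasing triple, so $\omega(j)$ exceeds all earlier entries. It follows that $\omega$ increases on $I_2$, that its values on $I_1$ are below those on $I_2$, and that all indices in $I_2$ precede those in $I_3$.

Start with the natural order, which is primal, and the order by values of $\omega$, which is dual. Move the elements of $I_1$ to the front of the primal order, one at a time, by increasing index. When $j$ is moved, its predecessors are still $1,\dots,j-1$, so Lemma 4.3(1) applies. The resulting primal order $\prec$ lists $I_1\cup I_2$ by increasing value of $\omega$, and then $I_3$ by increasing index.

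Next move the elements of $I_3$ to the end of the dual order, again by increasing index. When $j$ is moved, its dual successors are the $i$ with $\omega(i)>\omega(j)$. They all satisfy $i\prec j$, because $\omega$ decreases on $I_3$. So Lemma 4.3(2) applies. The resulting dual order is $\prec$, and Theorem 4.1 shows that the cone is homogeneous.

2. Towers of rank at most two are orthants or Lorentz cones. For $r\ge3$, the condition says that the last of any three entries is the smallest, so $\omega(r)=1$. Thus $F_1\not\subseteq E_{r-1}$, and Theorem 3.1 gives $K=S\times N$ with $S\neq\{0\}$ symmetric. Every $c_j$ lies in one factor, so $N=G(I)$ for some $I\subsetneq[r]$. The flags induced on $N$ are in the position given by the pattern of $\omega$ on $I$. By induction $N$ is symmetric. □

In particular, every two-sided tower of rank at most three is homogeneous.

## 5 Special cases

### 5.1 Semidefinite cones

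Let $Z$ be the cone of $2\times2$ positive semidefinite matrices, and take $z_0=s_0=\operatorname{Diag}(1,0)$ in Remark 3.1. After renaming the coordinates, $\mathrm D(Z,B,C,m)$ is the eight-dimensional cone
$$K_8=\left\{x:\begin{pmatrix}x_{11}&x_{12}&x_{14}\\x_{12}&x_{22}&x_{24}\\x_{14}&x_{24}&x_{44}\end{pmatrix}\succeq0,\ \begin{pmatrix}x_{22}&x_{23}&x_{24}\\x_{23}&x_{33}&0\\x_{24}&0&x_{44}\end{pmatrix}\succeq0\right\}.$$
Here $\sigma=x_{11}$, $t=x_{44}$, and $z$ is the block with indices $2,3$. In this subsection $G(I)$ denotes the face on which $x_{ii}=0$ for all $i\notin I$.

**Proposition 5.1** *The cone $K_8$ is not homogeneous. It is a two-sided tower with flags in each of the positions 1324, 1423, 3124 and 4123.*

*Proof* By Theorem 3.2, $K_8$ is a Siegel cone over Vinberg's five-dimensional cone
$$H=G(123)=\{x_{11},x_{22},x_{33}\ge0,\ x_{11}x_{22}\ge x_{12}^2,\ x_{22}x_{33}\ge x_{23}^2\}.$$
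This is a Siegel cone with pivot $x_{22}$ and base $G(13)=\mathbb R^2_+$. So the orders $(1,3,2,4)$ and $(3,1,2,4)$ are primal.

In the dual coordinates $y_{ij}$, the cone $K_8^*$ is a Siegel cone over
$$L=G(1)^c=\{y_{22},y_{33},y_{44}\ge0,\ y_{22}y_{33}\ge y_{23}^2,\ y_{22}y_{44}\ge y_{24}^2\},$$
which has the pivot $y_{22}$ and the base $\mathbb R_+^2$. So the orders $(1,2,3,4)$ and $(1,2,4,3)$ are dual. The four pairs of orders give the four positions.

We claim that $G(124)$ is the only six-dimensional face. By Lemma 2.2(1), the proper faces $F$ of $H$ have dimension at most three. A proper face of $K_8$ not contained in $H$ has dimension $\dim F+\dim U_F+1$ for such an $F$, where $\dim U_F\le2$. Dimension six requires $U_F=\mathbb R^2$. The values of $B'$ generate $G(12)$, so then $F=G(12)$. The corresponding face is $G(124)$, and all translations preserve it. This proves the claim.

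The cone $K_8^*$ is given by the same composition, so its only six-dimensional face is $\{y_{33}=0\}=G(3)^c$. Every automorphism of $K_8$ therefore preserves $G(124)+G(3)$. This set has dimension seven and contains the interior point $x_{ij}=\delta_{ij}$. Hence $K_8$ is not homogeneous. □

*Proof of necessity in Theorem 4.2* Suppose that $\omega$ contains one of the four patterns in part 1, and take $K_8\times\mathbb R_+^{r-4}$. By (2.2), the new indices can be inserted anywhere into a primal order and, independently, into a dual order. This realizes the position $\omega$. The product is not homogeneous, since faces of homogeneous cones are homogeneous by Theorem 4.1 and Lemma 4.1.

For part 2 we use Vinberg's cone $H$, which is not symmetric [2, 13]. Its orders $(1,3,2)$ and $(3,1,2)$ are primal. Its orders $(1,2,3)$ and $(1,3,2)$ are dual, because $H^*=\mathrm{SC}(Z^*,C)$ and $Z^*$ is a Siegel cone over either diagonal ray. These orders give the positions 132, 123, 312 and 213. We add half-lines as before and use the fact that faces of symmetric cones are symmetric. □

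### 5.2 Second order cones

Let $\mathbb L=\{x\in\mathbb R^n:x_1\ge\|x_{2:n}\|\}$, and let $B_\circ(u)=(\|u\|^2,2u_1u_{2:n})$ be the Jordan square. The cone $\mathrm{SC}(\mathbb L,B_\circ)$ is a tower of rank three. It is treated as a homogeneous cone in [9, §5.2], but it is not one.

**Proposition 5.2** *For $n\ge3$, the dual of $\mathrm{SC}(\mathbb L,B_\circ)$ is not a Siegel cone. In particular, $\mathrm{SC}(\mathbb L,B_\circ)$ is not homogeneous.*

*Proof* The vector $B_\circ(u)$ lies on the boundary of $\mathbb L$ exactly when $u$ or $-u$ does, and then $B_\circ(u)=2u_1u$.

Suppose that there is a copivot $a$. If $a\notin\mathbb L$, then the factor $S$ in Theorem 3.1 contains every $(B_\circ(u),u,1)$. By scaling and taking limits, it contains every $B_\circ(u)$. The extreme vectors of $\mathbb L$ are then copivots too. So we may assume that $a\in\mathbb L$.

Theorem 3.2 now gives a composition with $H=\mathbb L$. The cone $Z^*=\mathbb L^*\cap a^\perp$ is a ray, so $\dim P=n-2\ge1$ and $\dim Q+\dim W=n$.

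By Lemma 2.2(1), a face not contained in $\mathbb L$ and meeting it in $F=\mathbb R_+a$ has dimension $2+\dim U_F$. For the form $B'$ we have $U_F=W$, and for $B_\circ$ we have $U_F=\mathbb Ra$. Hence $\dim W=1$ and $\dim Q=n-1\ge2$. But $Z$ is a ray, so (3.2) makes $m(p,\cdot):Q\to W$ injective for $p\ne0$. This is a contradiction. The last statement follows from Theorem 4.1. □

## 6 Conclusions and further questions

Having a Schur complement on both sides of a conic duality is a strong requirement. For an irreducible cone, one pair of nonorthogonal pivots already gives a Jordan algebra. Orthogonal pivots correspond to composition formulas, and complete eliminations along conjugate flags characterize homogeneous cones. The cone $K_8$ shows that complete elimination on both sides is also possible without homogeneity.

Theorem 3.2 reduces the orthogonal case to identity (3.2), but it does not list the solutions of that identity. Already for $Z=\mathbb R_+$, this would include Hurwitz's sum-of-squares problem.

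We leave two questions open. First, our pivots are scalars, and it would be useful to know whether Theorem 3.1 has an analogue for block Schur complements. Second, the obstructions in Theorem 4.2(1) have size four, as does the forbidden path for chordal patterns. Is a Siegel tower homogeneous whenever all cones of rank at most four obtained from it by repeatedly taking faces and duals are homogeneous?
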